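# Constrained Reinforcement Learning Beyond One Bit: Memory Is Additive for Two Memoryless ω-Regular Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) with an ω-regular objective and an ω-regular constraint can be solved by mixing two policies that track both specification automata. For recurrence specifications, one bit of memory per policy is enough (Wagner et al., 2026). We study the case where each specification is *memoryless*, meaning that on its own it has a deterministic stationary optimal policy in every finite transition-labelled MDP. Suppose the specifications are accepted by arbitrary nondeterministic Büchi automata with $n$ and $n'$ states. We show that every feasible instance is solved by a mixture of two stochastic policies with $n+n'+11$ memory states each. For all $n,n'\ge4$, we construct instances requiring $n+n'-4$ states, even if any error below $1/2$ is allowed. We extend both bounds to several constraints and to good-for-MDPs automata ordered by several chains.

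## 1 Introduction

Constrained reinforcement learning separates the task an agent should perform from the requirements it must respect. Expressing both by ω-regular languages allows these to be temporal, but changes the kind of policy that must be learned. A learning algorithm therefore needs to know which policy class to search.

Wagner et al. (2026) give two answers. For recurrence specifications, it suffices to mix two deterministic policies with one bit of memory. For general specifications, their policies store a state of each of two suitable automata, so the memory is the *product* of the automaton sizes. They show that the bit is necessary, but give no matching lower bound for the product.

A recurrence objective needs no memory on its own. Their first result thus suggests that combining two individually simple specifications might always be cheap. Their second leaves open that it might cost the entire product.

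In this work, we show that neither is the case. For two memoryless specifications, the worst-case memory is the *sum* of the automaton sizes, up to an additive constant.

| Specifications | Sufficient (stochastic) | Sufficient (deterministic) | Necessary (worst case) |
|---|---|---|---|
| Recurrence | $1$ † | $2$ † | $2$ if deterministic † |
| ω-regular, suitable automata | $nn'$ † | $2nn'$ † | $\Omega(nn')$ |
| Memoryless, any Büchi automata | $n+n'+11$ | $2(n+n')+13$ | $n+n'-4$ |

*Table 1: Memory states per component of an optimal mixture, for automata with $n$ and $n'$ states. Entries marked † are due to Wagner et al. (2026). Our lower bounds also hold for stochastic policies.*

**Contributions.** We establish the following.

- For two memoryless specifications, we determine the memory of stochastic policies up to an additive constant, and that of deterministic policies up to a factor of essentially two (Theorem 11). The automata need not be deterministic or good for MDPs.
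- For $k$ memoryless specifications with $n$-state automata, the memory of stochastic policies is $(1+o(1))\,kn^{k-1}$, for fixed $k$ and $n\to\infty$.
- We prove upper and lower bounds for *ordered* good-for-MDPs automata of any width (Theorems 4 and 7). They show that the product bound is optimal in general, up to a constant factor.
- For memoryless LTL specifications, the worst-case memory is singly exponential in the formula size (Corollary 12).

**Related Work.** Multi-objective ω-regular planning goes back to Etessami et al. (2008) and Forejt et al. (2011), and Main & Randour (2025) study mixtures for general payoffs. Good-for-MDPs automata were introduced by Hahn et al. (2020). The closest memory bounds are those of Wagner et al. (2026).

For a single objective in two-player games, memory is closely tied to orders on automata. Colcombet et al. (2014) characterise it by width for safety objectives, and Casares & Ohlmann (2025; 2026) treat all ω-regular objectives. We use two of their theorems, and our ordered automata are a reformulation of their ε-complete Büchi automata (see also Idir, 2026).

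That combining simple objectives can require counting is known for energy conditions (Chatterjee & Doyen, 2012; Dantam & Mayr, 2024). Example 2 follows that pattern, and the idea of keeping only the least sufficient credit also comes from energy games. In contrast to these works, we bound the memory for every pair of memoryless ω-regular specifications, independently of the MDP.

## 2 Problem Statement

We consider finite MDPs $\mathcal M=(S,A,\mathrm{Act},\mu,P)$ with initial distribution $\mu$. Transitions carry labels $\ell(s,a,s')$ from a finite alphabet $\Sigma$. The MDP is *state-labelled* if the label depends only on $s$. We write $\mathbb P_\pi[L]$ for the probability that policy $\pi$ produces a label sequence in $L$.

A *finite-memory policy* draws its action from the current state and memory state. It draws its next memory state from these, the action and the emitted label. For state-labelled MDPs this is the notion used by Wagner et al. (2026). A policy is *deterministic* if it never randomises and *stationary* if it has one memory state. A *mixture* selects one of several policies at random before the run begins.

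**Objectives and Constraints.** For ω-regular $L_1,\dots,L_k\subseteq\Sigma^\omega$ and thresholds $p_2,\dots,p_k$, we consider
$$\max_\pi\ \mathbb P_\pi[L_1]\quad\text{s.t.}\quad \mathbb P_\pi[L_i]\ge p_i\quad(2\le i\le k),\tag{C}$$
where $\pi$ ranges over all history-dependent stochastic policies. A policy is *$\epsilon$-approximately feasible and optimal* if it misses each threshold and the optimal value by at most $\epsilon$.

**Definition 1.** An ω-regular $L$ is *memoryless* if, in every finite transition-labelled MDP with any initial distribution, some deterministic stationary policy maximises $\mathbb P_\pi[L]$.

Reachability, recurrence, parity and Rabin conditions on labels are standard examples.

**Automata.** Our Büchi automata are nondeterministic and have accepting *transitions*. Automata with accepting states and ε-transitions take this form without additional states. We write $L(\mathcal A,q)$ for the language accepted from $q$.

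A *residual* of $L$ is a language $u^{-1}L=\{w\mid uw\in L\}$ with $u\in\Sigma^*$. The language is *prefix-independent* if it has only one residual.

We use the qualitative form of *good for MDPs* (GFM), which is implied by the usual one (Hahn et al., 2020; Schewe et al., 2023). Consider any finite edge-labelled Markov chain, with parallel edges allowed, whose word lies in $L(\mathcal A)$ almost surely. Then $\mathcal A$ must have a *resolver*: a deterministic rule that picks each next automaton state from the path so far and the label just emitted, and that almost surely builds an accepting run.

### 2.1 Limits of One Bit

**Example 2.** Let actions $a$ and $b$ lead from $s_0$ to $s_1$ and $s_2$ respectively, both of which return to $s_0$ (cf. Wagner et al., 2026, Example 2). The objective is to visit $s_1$ infinitely often. The constraint, with threshold 1, says that eventually any two visits to $s_1$ are separated by at least $d$ visits to $s_2$. Both specifications are memoryless (Section 9.1), and they can be satisfied together.

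Any finite-memory policy doing so induces a Markov chain with a bottom strongly connected component (BSCC) that visits $s_1$. In this BSCC, take a shortest path from one visit of $s_1$ to another. It passes through $s_0$ at least $d+1$ times, and by minimality it has a different memory state each time. Hence no constant amount of memory suffices, even on a fixed three-state MDP.

## 3 Ordered Automata and Optimal Policies

We first identify a structure that lets a policy avoid storing one of the automaton states.

**Definition 3.** A Büchi automaton is *ordered* by a partial order on its states if, whenever $p>q$ and $q\xrightarrow{\sigma}q'$ is a transition, $p\xrightarrow{\sigma}q'$ is an accepting transition. Its *width* is the least number of chains covering its states.

Every automaton is ordered by equality, with width equal to its size. Intuitively, an order allows a run to drop to a lower state, and a strict drop counts as acceptance. Formally, suppose
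$$q_0\ge\tilde q_0\xrightarrow{\sigma_0}q_1\ge\tilde q_1\xrightarrow{\sigma_1}q_2\ge\cdots.\tag{Drop}$$
Then $q_0q_1\cdots$ is a run. It is accepting if infinitely many of the displayed transitions are accepting, or infinitely many of the inequalities are strict.

**Theorem 4 (Upper Bound).** *Let each $L_i$ have $r_i$ residuals and an ordered GFM automaton $\mathcal A_i$ with $n_i$ states and width $m_i$. Put*
$$R:=\prod_i r_i,\qquad K:=\sum_i m_i\prod_{j\ne i}(n_j+1).$$
*Every feasible instance of Problem (C) is solved by a mixture of at most $k$ policies with at most $R+K$ memory states each. It is also solved by a mixture of at most $k$ deterministic policies with at most $R+2K$ memory states each.*

The policies first track the residuals, and then commit to satisfying a set of specifications almost surely. After committing, they work on one specification at a time.

While working on $L_i$, a policy stores the states of the other automata, but only the *chain* containing the state of $\mathcal A_i$. It takes that state to be the lowest one in the chain from which it can still win. This discards any surplus in $\mathcal A_i$. However, discarding a surplus is itself an accepting step, which is all that this phase needs to achieve. The proof is in Section 8, which also yields the following.

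**Proposition 5.** *Let $L$ be prefix-independent, with an ordered GFM automaton of width $m$. In every MDP, $\mathbb P_\pi[L]$ is maximised by a deterministic policy with $m$ memory states.*

## 4 Lower Bound

We now construct specifications for which the leading term of Theorem 4 is unavoidable.

**Definition 6.** Let $D$ be a finite partially ordered set. The letters are a *neutral* letter $\#$ and the pairs $(x,y)\in D\times D$, with *demand* $x$ and *supply* $y$. A word belongs to $L_D$ if its non-neutral letters form an infinite sequence $(x_1,y_1)(x_2,y_2)\cdots$ such that

- $y_t\ge x_{t+1}$ for all but finitely many $t$, and
- $y_t>x_{t+1}$ for infinitely many $t$.

**Theorem 7 (Lower Bound).** *Let $k\ge2$, $m_i\ge1$, $h_i\ge3$ and $n_i:=m_ih_i+1$. There are prefix-independent specifications $L_1,\dots,L_k$ and a deterministic state-labelled MDP such that:*

1. *$L_i$ has an ordered GFM automaton with $n_i$ states and width $m_i$. In particular, $L_i$ is memoryless if $m_i=1$.*
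2. *Some policy satisfies all $k$ specifications surely.*
3. *Every stochastic policy with fewer than*
$$N:=\sum_i m_i\prod_{j\ne i}(n_j-m_j-1)$$
*memory states satisfies $L_1\cap\dots\cap L_k$ with probability $0$.*

The MDP leads the agent through a cyclic list of $N$ supply vectors, divided into blocks. In each block, one specification receives no surplus, so the agent must keep moving to the next block. Doing so requires meeting every supply exactly, which in turn requires remembering it (proof in Section 9).

**Discussion.** The last conclusion persists under arbitrary mixtures. For $k=2$ and threshold $p>0$, a mixture of such small policies has $\mathbb P[L_1]+\mathbb P[L_2]\le1$. It is therefore not $\epsilon$-approximately feasible and optimal for any $\epsilon<p/2$.

At $p=1$ this cut-off is sharp for memoryless specifications. On any feasible instance, mixing their two stationary optimal policies evenly has error at most $1/2$.

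Taking $k=2$ and $h_1=h_2=3$ gives $N=\frac49(n_1-1)(n_2-1)$. Moreover, $L_D$ has a one-pair deterministic Rabin automaton with $O(|D|)$ states, which records the last supply and the outcome of the last comparison. The automata that Wagner et al. (2026) build from it also have $O(|D|)$ states. Hence their Theorem 10 is optimal up to a constant factor.

## 5 Reduction of Memoryless Specifications to Ordered Automata

Theorem 4 makes a syntactic assumption, which we now derive from Definition 1.

Following Casares & Ohlmann (2025), $L$ has *game memory* at most $g$ if the protagonist can win with $g$ memory states whenever she wins a two-player game with objective $L$. Games may contain unlabelled edges, on which memory is not updated. The following lemmas are proved in Section 10.

**Lemma 8.** *Let $L$ have game memory at most $g$ and an $n$-state Büchi automaton $\mathcal A$. Then $L$ has an ordered automaton with at most $gn$ states and width at most $g$, which is GFM if $\mathcal A$ is.*

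**Lemma 9.** *Every totally ordered Büchi automaton is GFM.*

**Lemma 10.** *A memoryless specification has game memory 1 and at most three residuals.*

Lemma 8 is essentially due to Casares & Ohlmann (2025). Lemma 9 is what allows us to avoid determinisation. Together, the lemmas turn *any* Büchi automaton for a memoryless specification into a GFM automaton of width 1, without adding states. Theorems 4 and 7 with $m_i=1$ now give our main result.

**Theorem 11.** *Let $L_1,L_2$ be memoryless and accepted by Büchi automata with $n$ and $n'$ states. Every feasible instance of Problem (C) is solved by*

- *a mixture of two policies with at most $n+n'+11$ memory states each, and*
- *a mixture of two deterministic policies with at most $2(n+n')+13$ memory states each.*

*Conversely, for all $n,n'\ge4$ there is such an instance, with threshold 1, on which every $\epsilon$-approximately feasible and optimal mixture with $\epsilon<1/2$ has a component with at least $n+n'-4$ memory states.*

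*For $k\ge2$ memoryless specifications with $n$-state automata, $k(n+1)^{k-1}+3^k$ states per stochastic component suffice. For $n\ge4$, exact solutions can require $k(n-2)^{k-1}$.*

## 6 Extensions to LTL and Bounded Game Memory

The automata of Wagner et al. (2026) are obtained by determinisation, which is doubly exponential for LTL in general. Theorem 11 saves one exponential for memoryless formulas, and the remaining one is necessary (proof in Section 11).

**Corollary 12.** *Feasible instances with a memoryless LTL objective and a memoryless LTL constraint, each of size at most $d$, are solved by mixtures of two deterministic policies with $2^{O(d)}$ memory states. In the worst case $2^{\Omega(d)}$ states are necessary, even for stochastic policies.*

Additivity also extends beyond the memoryless case. Combining Lemma 8 with Theorem 4 gives the following.

**Corollary 13.** *Let $L_1,L_2$ have game memory at most $g,g'$, have $r,r'$ residuals, and have GFM automata with $n,n'$ states. Feasible instances are solved by mixtures of two policies with at most $rr'+gg'(n+n')+g+g'$ memory states each.*

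## 7 Concluding Remarks

Two memoryless specifications can together require as much memory as the sum of their automaton sizes, but essentially no more. For general specifications, the product bound is optimal up to a constant factor.

We leave three questions open. The first is the factor of two for deterministic policies, which disappears if memory updates may inspect the successor state (Remark 15). The second is whether Definition 1 can be weakened to quantify only over state-labelled MDPs. The third is whether game memory can be replaced by memory in MDPs in Corollary 13.

# Supplementary Materials

## 8 Supplementary Materials for Section 3

Let $Q_i$ be the state set of $\mathcal A_i$, and fix a partition of $Q_i$ into $m_i$ chains.

### 8.1 Satisfying Several Specifications Almost Surely

Fix a non-empty $I\subseteq\{1,\dots,k\}$. We define a product MDP $\mathcal M_I$ whose states are *configurations* $(s,x)$, with $s\in S$ and $x\in\prod_{i\in I}Q_i$.

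A *move* at $(s,x)$ consists of an action $a\in\mathrm{Act}(s)$ and, for each label $\sigma$ that $a$ can emit at $s$, a tuple $y^\sigma$ with $x_i\xrightarrow{\sigma}y_i^\sigma$ for all $i\in I$. Its outcome is $(s',y^{\ell(s,a,s')})$ with probability $P(s'\mid s,a)$.

Let $W_I$ be the set of configurations from which some policy of $\mathcal M_I$ almost surely takes infinitely many accepting transitions in every coordinate. A move is *safe* if all its outcomes lie in $W_I$. A policy witnessing membership in $W_I$ still succeeds almost surely after every history of positive probability, so it uses only safe moves.

**Lemma 14.** *Let $K_I:=\sum_{i\in I}m_i\prod_{j\in I\setminus\{i\}}n_j$. There is a policy for $\mathcal M$ with $K_I$ memory states that has the following property. For each $(s,x)\in W_I$, when started in $s$ with a suitable memory state, it almost surely produces a word in $\bigcap_{i\in I}L(\mathcal A_i,x_i)$. There is also a deterministic such policy with $2K_I$ memory states.*

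*Proof.* For $(s,x)\in W_I$, define $\mathrm{low}_i(s,x)$ by replacing $x_i$ with the least state in its chain that keeps the configuration in $W_I$. The result depends only on $s$ and on
$$\mathrm{code}_i(x):=\big(\text{the chain of }x_i,\ (x_j)_{j\ne i}\big).$$
There are $K_I$ pairs $(i,\mathrm{code}_i(x))$.

An *$i$-step* starts at a fixed point of $\mathrm{low}_i$, takes a safe move, and applies $\mathrm{low}_i$ to the outcome. It is *productive* if the transition in coordinate $i$ is accepting or $\mathrm{low}_i$ changes the outcome.

From every fixed point of $\mathrm{low}_i$, some finite sequence of $i$-steps of positive probability ends in a productive one. Indeed, a witnessing policy provides a path of safe moves that ends in an accepting transition of coordinate $i$. Follow this path by $i$-steps. Until the first productive step, $\mathrm{low}_i$ changes nothing, so we remain on the path. Its last step is productive at the latest.

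*Stochastic policy.* The memory holds $(i,\mathrm{code}_i(y))$, where $y$ is the tuple produced by the last move. Initially $y=x$ and $i$ is arbitrary. In state $s$, the policy proceeds as follows:

1. Compute $z:=\mathrm{low}_i(s,y)$.
2. Draw $j\in I$ uniformly and replace $z$ by $\mathrm{low}_j(z)$.
3. Draw a safe move at $z$ uniformly and play its action.
4. On observing label $\sigma$, store $(j,\mathrm{code}_j(y^\sigma))$.

Drawing $j=i$ in step 2 leaves $z$ unchanged. So from any reachable situation, and for each $i$, a productive $i$-step occurs within a bounded time with probability bounded away from zero. Almost surely, there are thus infinitely many productive $i$-steps for every $i$. Each coordinate evolves only by transitions and drops, so (Drop) gives the claim.

*Deterministic policy.* We add a flag to the memory. After step 1, if the flag is set, the policy advances $i$ cyclically in $I$ and applies $\mathrm{low}_i$ for the new $i$. It then plays the first move of a shortest sequence of $i$-steps ending in a productive one. It stores the code as before, and sets the flag exactly when that sequence has length one.

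Let $\eta$ be the least positive transition probability. In each unflagged step, the length of the shortest sequence decreases with probability at least $\eta$. Hence each phase ends almost surely. The last step of a phase is productive with conditional probability at least $\eta$. Again there are almost surely infinitely many productive $i$-steps for every $i$. ∎

**Remark 15.** If memory updates may inspect the successor state, the update itself can compute $\mathrm{low}_i$ and advance $i$. The flag is then unnecessary. Theorem 7 is unaffected, since its MDP is deterministic.

### 8.2 When to Commit

Let $\rho=(\rho_1,\dots,\rho_k)$ be the tuple of residuals of $L_1,\dots,L_k$ after the labels emitted so far. It takes at most $R$ values and is updated deterministically by each label.

Call a non-empty $I$ *available* at $(s,\rho)$ if some $(s,x)\in W_I$ satisfies $L(\mathcal A_i,x_i)\subseteq\rho_i$ for all $i\in I$.

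Fix deterministic Rabin automata $\mathcal B_i$ for $L_i$, and consider the reachable part of $\mathcal M\otimes\mathcal B_1\otimes\dots\otimes\mathcal B_k$. Each of its states determines a pair $(s,\rho)$. For an end component $C$ of this product, let $I(C)$ be the set of indices $i$ such that $C$ satisfies the acceptance condition of $\mathcal B_i$.

**Lemma 16.** *If $I(C)\neq\emptyset$, then $I(C)$ is available at the pair $(s,\rho)$ of every state $c$ of $C$.*

*Proof.* Let $u$ be the label sequence of a path to $c$. Consider the Markov chain that first emits $u$ and then continues from $c$, choosing uniformly among the actions of $C$. For $i\in I(C)$, its word lies in $L_i$ almost surely, so $\mathcal A_i$ has a resolver.

Let $x_i$ be the state chosen by this resolver after $u$. Since $x_i$ is reachable on $u$, we have $L(\mathcal A_i,x_i)\subseteq u^{-1}L_i=\rho_i$. The uniform choice of actions, together with the resolvers, is a policy of $\mathcal M_{I(C)}$ witnessing $(s,x)\in W_{I(C)}$. ∎

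Define a *stopping problem* on the pairs $(s,\rho)$. The agent either takes an action of $\mathcal M$, or stops with an available set $I$ and receives its indicator vector $\mathbf 1_I\in\mathbb R^k$. Never stopping pays $0$. Let $\mathcal P$ be the convex hull of the expected payoffs of the finitely many deterministic stationary policies for this problem.

**Lemma 17.** *For every policy $\pi$ of $\mathcal M$, some $w\in\mathcal P$ satisfies $w_i\ge\mathbb P_\pi[L_i]$ for all $i$.*

*Proof.* Fix $\lambda\in\mathbb R^k_{\ge0}$, and let $V(s,\rho)$ be the optimal value of the stopping problem with payoff $\lambda\cdot\mathbf 1_I$. After scaling, this is a maximal reachability probability. It is therefore attained from all states by one deterministic stationary policy (Baier & Katoen, 2008, Ch. 10).

By the Bellman inequalities, the values of $V$ along a run of $\pi$ form a bounded non-negative supermartingale. Let $V_\infty$ be its almost-sure limit.

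Almost surely, the state-action pairs taken infinitely often in the Rabin product form an end component $C$ (ibid.), and the run satisfies exactly the $L_i$ with $i\in I(C)$. By Lemma 16, $V\ge\lambda\cdot\mathbf 1_{I(C)}$ throughout $C$. Hence
$$\sum_i\lambda_i\,\mathbb P_\pi[L_i]\ \le\ \mathbb E_\pi[V_\infty]\ \le\ \mathbb E_{s\sim\mu}\big[V(s,(L_1,\dots,L_k))\big]\ =\ \max_{w\in\mathcal P}\lambda\cdot w.$$
This holds for all $\lambda\ge0$. So no hyperplane strictly separates $(\mathbb P_\pi[L_i])_i$ from the closed convex set $\mathcal P-\mathbb R^k_{\ge0}$, and the vector belongs to that set. ∎

### 8.3 Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* By feasibility and Lemma 17, some points of $\mathcal P$ meet all thresholds. Among them, choose $w$ maximising $w_1$ and, subject to that, maximising $\sum_iw_i$. By Lemma 17, $w_1$ is at least the value of every feasible policy.

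No other point of $\mathcal P$ dominates $w$, so $w$ lies in a face of dimension at most $k-1$. By Carathéodory's theorem, $w$ is a convex combination of the payoffs of at most $k$ deterministic stationary stopping policies.

We implement each of them in $\mathcal M$. The policy stores $\rho$ until it stops with some $I$. It then runs the policy of Lemma 14 from a configuration witnessing availability, and thereby satisfies every $L_i$ with $i\in I$ almost surely. The resulting mixture achieves at least $w$. Since $\sum_IK_I=K$, each component uses at most $R+K$ memory states, or $R+2K$ in the deterministic case. ∎

*Proof of Proposition 5.* Delete the unreachable automaton states. By prefix-independence, every remaining state accepts a subset of $L$. Take $k=1$ and let $T$ be the projection of $W_{\{1\}}$ to $S$. Stopping is available exactly in $T$. By Lemma 17, no policy satisfies $L$ with probability above the maximal probability of reaching $T$.

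Outside $T$, follow a deterministic stationary policy attaining this probability. Inside $T$, follow the deterministic policy of Lemma 14. It needs no flag, as there is only one index, so it stores only a chain. On first entering $T$, the stored chain may contain no winning configuration for the current state. In that case the policy uses a chain that does. Safe moves never leave $T$, so $L$ then holds almost surely. ∎

## 9 Supplementary Materials for Sections 2 and 4

### 9.1 The Specifications Are Individually Simple

**Lemma 18.** *If $D$ is a disjoint union of $m$ chains, then $L_D$ has an ordered GFM automaton with $|D|+1$ states and width $m$.*

*Proof.* Add a greatest element $\infty$ to $D$ and make it initial. The non-accepting transitions are

- $\infty\xrightarrow{\sigma}\infty$ for every letter $\sigma$;
- $x\xrightarrow{(x,y)}y$ and $x\xrightarrow{\#}x$ for $x,y\in D$.

The accepting transitions are $q\xrightarrow{(x,y)}y$ and $q\xrightarrow{\#}x$ for $q>x$. This automaton is ordered and has width $m$.

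An accepting run leaves $\infty$ forever. It reads infinitely many non-neutral letters, since otherwise it could descend only finitely often. After leaving $\infty$, it can pass from supply $y_t$ to demand $x_{t+1}$ exactly when $y_t\ge x_{t+1}$. It takes an accepting transition in doing so exactly when $y_t>x_{t+1}$. Hence the language is $L_D$.

Now take a Markov chain whose word lies in $L_D$ almost surely, and let its states also record the last supply. In each reachable BSCC, every demand is at most the recorded supply, and some demand is strictly smaller. The resolver waits in $\infty$ until a non-neutral letter is emitted inside a BSCC. From then on it tracks the last supply. ∎

For the constraint of Example 2, label each $s_i$ by $i$ and use states $0<\dots<d<\infty$. The initial state $\infty$ has non-accepting loops on all letters. For $q\le d$, take accepting transitions $q\xrightarrow{0}q$, $q\xrightarrow{2}\min(q+1,d)$ and $d\xrightarrow{1}0$. Then add the transitions required by Definition 3.

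This totally ordered automaton accepts the constraint, which is prefix-independent. The objective has a one-state automaton. By Lemma 9 and Proposition 5, both specifications are memoryless.

### 9.2 Proof of Theorem 7

Let $D_i$ consist of $m_i$ disjoint chains, each with levels $1,\dots,h_i$. Letters are $k$-tuples, and $L_i$ requires the $i$-th component of the word to lie in $L_{D_i}$. Item 1 follows from Lemma 18 and Proposition 5.

**The list.** Order $\prod_jD_j$ coordinatewise. We form one *block* for each choice of a chain in every $D_j$ and of a *tag* $i\in\{1,\dots,k\}$. The block consists of the tuples in those chains whose $i$-th coordinate has level $h_i$ and whose other coordinates $j$ have levels below $h_j$.

Tuples from different blocks are incomparable. Either they use different chains, or each exceeds the other in the coordinate of its own tag. The total number of tuples is
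$$\prod_jm_j\cdot\sum_i\prod_{j\ne i}(h_j-1)=N.$$
List them as $z^1,\dots,z^N$, block by block and lexicographically within each block. Indices are taken modulo $N$. By construction:

(∗) If $z^a\le z^c$, then $a$ lies in the same block as $c$ and does not come after $c$ in that block.

**The MDP.** The initial state is a hub $s_0$, neutral in all components. Action $a\in\{1,\dots,N\}$ leads to a state $s_a$, which returns to the hub. The label of $s_a$ has demands $z^a$ and supplies $z^{a+1}$.

**Item 2.** Play the actions in cyclic order, with one detour in each block. When the supply first becomes the last tuple of the block, restart once from the block's first action.

Every demand is then met. The restart gives a strict surplus in every coordinate other than the tag, because $h_j\ge3$. As $k\ge2$, every coordinate differs from the tag of some block. So all specifications hold.

**Item 3.** Suppose a finite-memory policy satisfies all $L_i$ with positive probability. Consider the induced Markov chain on pairs of states and memory states. Some run satisfying all $L_i$ ends in a BSCC $B$ and traverses every finite path of $B$ infinitely often. Consequently:

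(∗∗) Whenever hub action $a$ can be followed by hub action $a'$ in $B$, we have $z^{a'}\le z^{a+1}$.

Let $a_1,a_2,\dots$ be the hub actions of this run within $B$, and let $c_t:=a_t+1$ be the index of the supply. By (∗) and (∗∗), $a_{t+1}$ lies in the block of $c_t$ and does not come after $c_t$. So in one step the supply index either does not advance within its block, or advances by exactly one. The latter happens precisely when $a_{t+1}=c_t$.

Suppose $c_t$ eventually stayed in a single block, with tag $i$. Then demand and supply would eventually agree in coordinate $i$, violating $L_i$. So $c_t$ changes block infinitely often.

It can leave a block only from its last index, and it then enters the next block at its first index. Hence it advances from every index $c$. That is, for every $c$, action $c-1$ is at some point followed by action $c$. Let $\nu_c$ be the memory state at the hub between two such actions.

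Suppose $\nu_c=\nu_{c'}$. Then in $B$, action $c-1$ can be followed by $c'$, and action $c'-1$ can be followed by $c$. By (∗∗), $z^{c'}\le z^c\le z^{c'}$, so $c=c'$. The policy therefore has at least $N$ memory states. ∎

## 10 Supplementary Materials for Section 5

We use the following two results.

**(F1)** (Casares & Ohlmann, 2026, Thm. 3.3.) Let $L$ be ω-regular. Suppose that in every finite one-player game with objective $L$ and no unlabelled edges, a single positional strategy wins from all winning vertices. Then $L$ is positional over all games, so it has game memory 1.

**(F2)** (Casares & Ohlmann, 2025, Thm. 7, (i)⇒(ii), specialised to Büchi acceptance.) Let $L$ have game memory at most $g$, and let $\mathcal A$ be a Büchi automaton for $L$ with states $Q$ and no dead ends. Then $L$ has a Büchi automaton $\mathcal B$ with ε-transitions and states in $Q\times\{1,\dots,g\}$ such that:

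- its initial state lies over that of $\mathcal A$;
- every transition of $\mathcal A$ lifts, with the same acceptance status, from every copy of its source;
- ε-transitions preserve the second component;
- for all states $b,b'$ with the same second component, there is an accepting ε-transition from $b$ to $b'$, or a non-accepting one from $b'$ to $b$.

### 10.1 Proof of Lemma 8

The case $L=\emptyset$ is trivial. Otherwise, delete dead ends and take $\mathcal B$ from (F2). Reachability by ε-transitions is a preorder, total on each of the $g$ copies. Its classes $[b]$ are the new states, with $[b]\ge[b']$ if there is an ε-path from $b$ to $b'$. There are at most $gn$ classes, and the width is at most $g$.

Put $[b]\xrightarrow{\sigma}[b']$ if $\mathcal B$ has a path labelled $\varepsilon^*\sigma\varepsilon^*$ between representatives. Make this transition accepting if some such path contains an accepting transition.

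If $[b]>[b']$, there is no ε-transition from $b'$ to $b$, so there is an accepting one from $b$ to $b'$. Hence the new automaton is ordered.

Its accepting runs expand into accepting runs of $\mathcal B$, by joining equivalent states with ε-paths. So it accepts only words of $L$. Conversely, runs of $\mathcal A$ lift step by step, preserving acceptance. So it accepts all of $L$, and resolvers for $\mathcal A$ lift to it. ∎

### 10.2 Proof of Lemma 9

Let $\delta_\sigma(q)$ be the greatest $\sigma$-successor of $q$, if there is one. A *greedy* run follows $\delta$. By Definition 3, the greedy run from $q$ dominates every run on the same word that starts at or below $q$.

Take a Markov chain whose word is accepted almost surely. The greedy run from the initial automaton state almost surely never dies. Let each chain state $b$ also record the state $\gamma(b)$ of this run, and let $B$ be a reachable BSCC of the refined chain.

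**Claim.** There is a map $f\le\gamma$ on $B$ such that every edge $b\xrightarrow{\sigma}b'$ of $B$ satisfies $\delta_\sigma(f(b))\ge f(b')$. Moreover, some edge is *productive*: either this inequality is strict, or the transition $f(b)\xrightarrow{\sigma}\delta_\sigma(f(b))$ is accepting.

The claim gives a resolver. Be greedy until a BSCC is entered, and afterwards answer label $\sigma$ at $b$ with $\delta_\sigma(f(b))$. The productive edge is almost surely taken infinitely often, so the run is accepting by (Drop).

*Proof of the claim.* Almost every path $b_0b_1\cdots$ in $B$ has two properties:

1. Its word has an accepting run $q_0q_1\cdots$ with $q_0=\gamma(b_0)$.
2. Every greedy run, started at any time in any state, either dies or, jointly with the path, enters a BSCC of the product of $B$ with $\delta$ and visits all its states infinitely often.

Fix such a path and run. Let $\gamma^t$ be the greedy run started in $q_t$ at time $t$. It dominates the accepting run, so it never dies.

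Let $f_t(b)$ be the least $q$ such that $(b,q)$ lies in the BSCC reached by $\gamma^t$. This BSCC is closed, so $\delta_\sigma(f_t(b))\ge f_t(b')$ on every edge. From time $t+1$ on, $\gamma^{t+1}\le\gamma^t$, and hence $f_{t+1}\le f_t$. Also $f_0=\gamma$. So there are $t_0$ and $f\le\gamma$ with $f_t=f$ for all $t\ge t_0$.

Suppose no edge is productive for $f$. Then $\delta_\sigma(f(b))=f(b')$ on every edge, by a non-accepting transition. This has two consequences.

First, the graph of $f$ is closed. It is therefore the entire BSCC reached by $\gamma^t$, for each $t\ge t_0$. So each such $\gamma^t$ eventually follows $f$.

Second, if $q<f(b)$, then $\delta_\sigma(q)$ is undefined or strictly below $f(b')$. Equality would make $f(b)\xrightarrow{\sigma}f(b')$ accepting, by Definition 3. So a greedy run strictly below $f$ remains strictly below it.

Together these give $q_t\ge f(b_t)$ for all $t\ge t_0$. On the other hand, $q_t\le\gamma^{t_0}_t=f(b_t)$ for all large $t$. Thus the accepting run eventually follows $f$, whose transitions are non-accepting. This is a contradiction. ∎

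### 10.3 Proof of Lemma 10

A finite one-player game is a deterministic MDP. Give it the uniform initial distribution. A deterministic stationary optimal policy then wins from every winning vertex, so $L$ has game memory 1 by (F1).

Next, suppose $u^{-1}L$ and $v^{-1}L$ are distinct, and neither is $\emptyset$ or $\Sigma^\omega$. After swapping $u$ and $v$ if necessary, ω-regularity gives ultimately periodic words
$$w\in u^{-1}L\setminus v^{-1}L,\qquad w_1\in v^{-1}L,\qquad w_2\notin u^{-1}L.$$
Build a finite MDP that emits $u$ or $v$, each with probability $1/2$, and then reaches a common state. There, action $a$ produces $w$, while action $b$ produces $w_1$ or $w_2$ with probability $1/2$ each.

After $u$, action $a$ succeeds surely and $b$ succeeds with probability at most $1/2$. After $v$, action $a$ fails and $b$ succeeds with probability at least $1/2$. So no stationary policy is optimal, a contradiction. Hence $L$ has at most one residual other than $\emptyset$ and $\Sigma^\omega$. ∎

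## 11 Supplementary Materials for Section 6

*Proof of Corollary 12.* An LTL formula of size $d$ has a Büchi automaton with $2^{O(d)}$ states (Vardi & Wolper, 1994). The upper bound follows from Theorem 11.

For the lower bound, let $D$ be the chain of $b$-bit numbers, where $b\ge2$. Encode letters by a proposition $e$ (non-neutral), demand bits $x_1,\dots,x_b$ and supply bits $y_1,\dots,y_b$, most significant first. The formula
$$\xi_j:=\mathsf X\big(\neg e\ \mathsf U\ (e\wedge x_j)\big)$$
gives the $j$-th bit of the next demand. For $\theta\in\{\mathsf{true},\mathsf{false}\}$, define $\psi^\theta_{b+1}:=\theta$ and
$$\psi_j^\theta:=(y_j\wedge\neg\xi_j)\ \vee\ \big((y_j\vee\neg\xi_j)\wedge\psi_{j+1}^\theta\big).$$
Then $\psi_1^{\mathsf{true}}$ says that the current supply is at least the next demand, and $\psi_1^{\mathsf{false}}$ says that it is strictly greater. So $L_D$ is defined by the formula
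$$\mathsf{FG}\big(e\to\psi_1^{\mathsf{true}}\big)\ \wedge\ \mathsf{GF}\big(e\wedge\psi_1^{\mathsf{false}}\big),$$
which has size $O(b)$. Take two copies over disjoint propositions. By Theorem 7 with $k=2$, $m_1=m_2=1$ and $h_1=h_2=2^b$, both are memoryless, and together they require $2^{b+1}-2$ memory states. ∎
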